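# Sample Complexity of Off-Policy Evaluation on Low-Dimensional Manifolds under Smooth Dynamics: A Sharp Threshold for the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation on an unknown $d$-dimensional state-action manifold when the dynamics are smooth but not Bellman complete. We assume that the Q-functions are $\alpha$-Hölder, that the transition operators are bounded on the Hölder space, and that the distribution shift is at most $\kappa$ in the $\chi^2$ sense. The dynamics may be deterministic or unstable, and the density ratio may be arbitrarily rough. With $K$ samples per step and horizon $H$, we prove that the rate $K^{-1/2}$ is attainable with polynomial dependence on $H$ if and only if $\alpha\ge d$. In that case the minimax error is $\kappa H^2/\sqrt K$ up to logarithms. For $d/2\le\alpha<d$ the parametric rate is still attainable, but only with a prefactor exponential in $H$, however close the operator norm is to one. For all $\alpha$ and $d$, our estimator improves on the regression exponent $\alpha/(2\alpha+d)$. The upper bound extends to time-homogeneous problems with sample reuse.

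## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data collected under another policy. When the state space is continuous, the standard method is fitted Q-evaluation (FQE), which solves one regression problem per time step.

Ji, Chen, Wang and Zhao (2022) analyze FQE with convolutional networks on a $d$-dimensional manifold in $\mathbb R^D$. They obtain the error $\tilde O(\kappa H^2K^{-\alpha/(2\alpha+d)})$, whose exponent involves only the intrinsic dimension. They describe their main assumption as closure of a smoothness class under the Bellman operator.

The formal assumption is much stronger than closure. It requires the Bellman operator to send every network in the class, however rough, into one fixed ball of smooth functions. The dynamics must therefore be *smoothing*. Their own test case, CartPole, is not: its transitions are deterministic, so a backup is as rough as its input. Even ordinary Bellman completeness, which asks for an invariant ball, is restrictive here. Near an unstable equilibrium of a deterministic system, repeated backups multiply derivatives, and no equivalent norm makes the transition operator a contraction.

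Smooth physics gives closure in the literal sense: the transition operator is *bounded* on the Hölder space, with a norm that may exceed one. We ask what OPE can achieve under this condition.

**Main results.** Suppose the Q-functions are $\alpha$-Hölder and the transition operators have norm at most $L$ on the Hölder space.

**(I)** We construct an estimator with

$$\mathbb E|\hat v-v^\pi|=\tilde O\Big(H^2\,(\kappa^2/K)^{\min\{\frac12,\frac{\alpha}{\alpha+d}\}}\Big).$$

There is no factor $L^H$ and no model for the density ratio. For $\alpha\ge d$ the bound is optimal in $K$, $H$ and $\kappa$, up to logarithms.

**(II)** The condition $\alpha\ge d$ is necessary. For every $\alpha<d$ and every $L>1$, all estimators are polynomially slower than $K^{-1/2}$ once $H\gtrsim\log K$. For bounded horizons, or for deterministic transitions, $\alpha\ge d/2$ suffices.

**(III)** The bound in (I) also holds for discounted time-homogeneous problems, where one dataset serves all time steps. Ji et al. (2022) leave the time-homogeneous case with sample reuse open.

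We do not determine the exact exponent for $\alpha<d$, and we make no claim of computational efficiency. Table 1 compares our bound with earlier ones.

*Table 1. Error bounds for $\alpha$-smooth Q-functions, without logarithms. The middle two rows show only the dependence on $K$.*

| Work | Dynamics | Coverage | Estimation error |
|---|---|---|---|
| Ji et al. (2022) | smoothing | $\chi^2$ | $\kappa H^2K^{-\alpha/(2\alpha+d)}$ |
| Wang, Qi and Wong (2024) | smoothing | data density bounded above and below | $K^{-1/2}$ if $\alpha>d$; $K^{-\alpha/(2d)}$ if $d/2<\alpha\le d$ |
| Uehara et al. (2021) | unrestricted | bounded, $\alpha$-smooth ratio | $K^{-\min\{1/2,\alpha/d\}}$ |
| This work | bounded on $C^\alpha$ | $\chi^2$ | $H^2(\kappa^2/K)^{\min\{1/2,\alpha/(\alpha+d)\}}$ |

**Additional Related Work.** Our assumptions provide a known class containing all Bellman backups. Minimax Bellman residual methods therefore apply (Antos et al., 2008; Chen and Jiang, 2019), but their analyses pass through regression rates. The exponent $\alpha/(\alpha+d)$ and the sufficient condition $\alpha>d$ both appear in the sieve analysis of Wang, Qi and Wong (2024), under the stronger assumptions in Table 1.

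Our estimator combines three known ideas:

- Weights are learned from the flow equation (Liu et al., 2018; Uehara et al., 2020) or by balancing (Hirshberg and Wager, 2021).
- Occupancy weighting stabilizes value fitting (Tsitsiklis and Van Roy, 1997). Van der Laan and Kallus (2025, 2026) remove completeness using an estimate of, or a model for, the occupancy ratio.
- The final correction is doubly robust (Kallus and Uehara, 2020).

Li and Jiang (2026) balance recursively under realizability alone. Their bound is data dependent, and its coverage term can grow exponentially without completeness. The new point here is that the weights need not approximate the occupancy at all: a nonnegative approximate flow controls its own overfitting.

Our lower bounds borrow the hidden set of states from Foster et al. (2022) and moment matching from the estimation of unseen species (Wu and Yang, 2019).

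**Notation.** We write $\nu(f)=\int f\,d\nu$ and $t_+=\max\{t,0\}$. A weight vector $w$ on points $(x_k)$ also denotes the measure $\sum_kw_k\delta_{x_k}$. The symbols $C$, $c$ and $\lesssim$ involve constants that depend only on $\alpha,d,D$ and the constants $A,L,c_0$ below. In the upper bounds the dependence on $D$ is polynomial. All selections are made measurably.

## 2 Preliminaries

### 2.1 Time-inhomogeneous Markov Decision Process

Let $\mathcal X=\mathcal S\times\mathcal A\subset\mathbb R^D$ be compact. At step $h\le H$, a pair $x=(s,a)$ yields a reward in $[0,1]$ with mean $r_h(x)$, and a next state $s'$. The initial distribution and the target policy $\pi$ are known.

For a function $f$ at step $h+1$, let $\bar f(s)=\int f(s,a)\,\pi_{h+1}(da\mid s)$. Define

$$P_hf(x)=\mathbb E[\bar f(s')\mid x],\qquad \mathrm{Var}_hf=P_h(f^2)-(P_hf)^2 .$$

The Q-functions satisfy $Q_h=r_h+P_hQ_{h+1}$ and $Q_{H+1}=0$. The visitation distributions of $\pi$ satisfy $q_{h+1}=q_hP_h$, and $v^\pi=q_1(Q_1)$.

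For each $h$ we observe $K$ i.i.d. tuples $(x_{h,k},r_{h,k},s'_{h,k})$, where $x_{h,k}$ has an unknown law $\mu_h$. Our finite-horizon results hold in both standard data models:

- the datasets for different steps are independent, as in Ji et al. (2022);
- the tuples form $K$ independent episodes of a Markov behavior policy.

### 2.2 Hölder Functions

Let $\alpha_0=\lceil\alpha\rceil-1$. For $f:\mathbb R^D\to\mathbb R$, let $\|f\|_{C^\alpha}$ be the largest of the numbers

$$\sup_x\|\nabla^jf(x)\|\quad(0\le j\le\alpha_0),\qquad \sup_{x\ne y}\frac{\|\nabla^{\alpha_0}f(x)-\nabla^{\alpha_0}f(y)\|}{\|x-y\|^{\alpha-\alpha_0}},$$

where derivatives carry operator norms.

Let $\mathcal F$ be the set of restrictions to $\mathcal X$ of functions with $\|f\|_{C^\alpha}\le1$. It is convex, symmetric and compact in the uniform norm, and it contains the constant $1$. By the Leibniz rule,

$$f,g\in\mathcal F\ \Longrightarrow\ fg\in C\mathcal F.\tag{1}$$

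For a signed measure $\nu$, put $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu(f)|$. This quantity is determined by $\nu$ alone, so using it requires no knowledge of the manifold.

## 3 Flow-Weighted Fitted Q-Evaluation

Let $K$ be even and let $\kappa\ge1$ bound the distribution shift (Assumption 3). Assume $n:=K/(2\kappa^2)\ge1$, and set

$$\varepsilon=n^{-\min\{\frac12,\frac\alpha{\alpha+d}\}},\qquad \varepsilon_0=n^{-\min\{\frac12,\frac\alpha d\}},\qquad \Lambda=2\log n+6 .$$

Split the sample indices into two halves $I$ and $I'$.

**Candidate weights.** For $0\le j\le J:=\lceil\log_2\sqrt n\rceil$, let

$$b_j=2^j/n,\qquad m_j=\Lambda2^{-j},\qquad t_j=\min\{1,2^j\varepsilon\}.$$

Let $\mathcal U_{h,j}$ be the set of weight vectors on $(x_{h,k})_{k\in I}$ with entries in $[0,b_j]$ and total mass at most $m_j$. Choose a maximal subset $\mathcal N_{h,j}\subset\mathcal U_{h,j}$ that contains $0$ and has pairwise $\|\cdot\|_{\mathcal F}$-distances greater than $m_jt_j$. This choice uses only the points $(x_{h,k})_{k\in I}$. Put

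$$\mathcal W_h=\mathcal N_{h,0}+\dots+\mathcal N_{h,J}.$$

On the second half, let $\mathcal W'_h$ be the set of weight vectors on $(x_{h,k})_{k\in I'}$ satisfying

$$w\ge0,\qquad\|w\|_1\le2\Lambda,\qquad\|w\|_2\le2\Lambda^{3/2}/\sqrt n.\tag{2}$$

> **Algorithm 1 (Flow-weighted FQE).**
>
> 1. **Flow.** Choose $w_h\in\mathcal W_h$ jointly over $h$ to minimize $\sum_{h=1}^H\|w_h-\nu_h\|_{\mathcal F}$. Here $\nu_1=q_1$ and $\nu_{h+1}(f)=\sum_{k\in I}w_{h,k}\bar f(s'_{h,k})$.
> 2. **Transfer.** For each $h$, choose $w'_h\in\mathcal W'_h$ to minimize $\|w'_h-w_h\|_{\mathcal F}$.
> 3. **Fit.** Set $\hat Q_{H+1}=0$. For $h=H,\dots,1$, put $y_{h,k}=r_{h,k}+\bar{\hat Q}_{h+1}(s'_{h,k})$ and choose
> $$\hat Q_h\in\arg\min_{f\in c_0H\mathcal F}\ \sum_{k\in I'}w'_{h,k}\big(f(x_{h,k})-y_{h,k}\big)^2 .$$
> 4. **Output** $\hat v=q_1(\hat Q_1)+\sum_h\sum_{k\in I'}w'_{h,k}\big(y_{h,k}-\hat Q_h(x_{h,k})\big)$.

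The algorithm uses $\alpha,d,c_0$ and $\kappa$, but not $L$.

## 4 Main Results

We make three assumptions.

**Assumption 1 (Low-dimensional state-action space).** *For every $r\in(0,1]$, the set $\mathcal X$ is covered by at most $Ar^{-d}$ balls of radius $r$.*

This holds for every compact $d$-dimensional submanifold of $\mathbb R^D$.

**Assumption 2 (Smooth dynamics and values).** *There are $L,c_0\ge1$ such that, for all $h$,*

$$\text{(i)}\ \ P_h\mathcal F\subset L\mathcal F,\qquad\qquad\text{(ii)}\ \ Q_h\in c_0H\mathcal F .$$

By the chain rule, (i) holds whenever the next state-action pair has the form $G_h(x,\text{noise})$ and the derivatives of $G_h$ in $x$ of orders $1,\dots,\lceil\alpha\rceil$ are uniformly bounded. The noise may be discrete, degenerate or absent. Part (ii) is realizability, and it cannot be dropped (Remark 1 in Appendix B).

**Assumption 3 (Coverage).** *$1+\chi^2(q_h,\mu_h)\le\kappa^2$ for all $h$.*

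Ji et al. (2022) use a $\chi^2$-divergence restricted to a class that contains all smooth functions. That divergence equals the Pearson divergence. Indeed, if $q(f)^2\le\kappa^2\mu(f^2)$ for all smooth $f$, the Riesz theorem gives $q$ a density of $L^2(\mu)$-norm at most $\kappa$. Our $\kappa$ is a maximum over steps, whereas theirs is an average.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies*

$$\mathbb E|\hat v-v^\pi|\le C\,H^2\Big(\frac{\kappa^2}K\Big)^{\min\{\frac12,\frac\alpha{\alpha+d}\}}\log^3K .$$

The next theorem shows that the change of behavior at $\alpha=d$ belongs to the problem itself. In both lower bounds, $\mathcal X$ consists of two parallel $d$-dimensional unit balls in $\mathbb R^{d+1}$ and is known to the estimator.

**Theorem 2.** *Let $\alpha<d$ and $L>1$, and put*

$$\zeta=\max\Big\{\frac13,\frac{2\alpha}{3\alpha+d}\Big\}<\frac12 .$$

*If $K\ge C$ and $H\ge C\log K$, then every estimator has*

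$$\mathbb E|\hat v-v^\pi|\ge cK^{-\zeta}$$

*on some instance satisfying Assumptions 1–3 with this $L$, with $c_0=1$ and with $dq_h/d\mu_h\le4$. Moreover, the $\mu_h$ are the visitation distributions of a known behavior policy.*

For $\alpha\ge d$, the following bound shows that Theorem 1 is sharp in all three parameters. The first term in the minimum is the trivial error bound.

**Theorem 3.** *Let $H\ge2$ and $\kappa\ge3$, and let $L,c_0$ be sufficiently large constants. Every estimator has*

$$\mathbb E|\hat v-v^\pi|\ge\frac{c\,\min\{H,\ H^2\varepsilon_0\}}{\log^2(HK)}$$

*on some instance satisfying Assumptions 1–3.*

The obstruction in Theorem 2 needs both a long horizon and random transitions.

**Proposition 4.** *Suppose Assumptions 1–3 hold.*

*(a) Some estimator has expected error at most $CH(2L)^H\varepsilon_0\log^3K$.*

*(b) If $s'$ is a deterministic function of $x$, some estimator has expected error at most $CH^2\varepsilon_0\log^3K$.*

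**Corollary 5.** *Fix $L>1$, $c_0\ge1$, $\kappa\ge2$, $D>d$ and a sufficiently large $A$. Consider error bounds of the form $C(H)K^{-1/2}\log^3K$ that hold over all instances.*

- *If $\alpha\ge d$, one can take $C(H)=O(H^2)$.*
- *If $\alpha<d$, one must have $C(H)\ge e^{cH}$ for large $H$.*
- *If $d/2\le\alpha<d$, the best prefactor is $e^{\Theta(H)}$.*

*Proof.* Use Theorem 1, Theorem 2 with $K\asymp e^{H/C}$, and Proposition 4(a). ∎

Finally, consider a time-homogeneous process and policy with discount $\gamma$. Put $H=1/(1-\gamma)$ and $q=(1-\gamma)\sum_{t\ge0}\gamma^tq_{t+1}$. The data are $K$ i.i.d. tuples in total, with $x_k\sim\mu$.

**Theorem 6.** *Suppose Assumption 1 holds, $P\mathcal F\subset L\mathcal F$, $Q\in c_0H\mathcal F$ and $1+\chi^2(q,\mu)\le\kappa^2$. Then the discounted value can be estimated with the error bound of Theorem 1.*

***Sample Complexity Comparison.*** For accuracy $\delta$, Theorem 1 requires

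$$K=\tilde O\big(\kappa^2(H^2/\delta)^{\max\{2,\,1+d/\alpha\}}\big).$$

The bound of Ji et al. (2022) requires $\tilde O\big((\kappa H^2/\delta)^{2+d/\alpha}\big)$. Their result covers Besov classes and a network estimator, while ours is stated for Hölder classes.

### 4.1 Proof Overview

**Step 1: A flow exists.** The true density ratios approximately solve the empirical flow equations. Each equation involves only one application of $P_h$, so the cost is $L$ rather than $L^H$. The minimizer $w_h$ may nevertheless be far from $q_h$.

**Step 2: Overfitting scales with variance.** The weights are chosen after seeing the next states. On a test function $f$, this creates an error of order $\sqrt{\varepsilon\,w_h(\mathrm{Var}_hf)}+\varepsilon$. For a general $f$ that is $\sqrt\varepsilon$, which is too large.

**Step 3: The relevant variance is small.** The only test function that enters the final error is the normalized difference $\Delta_h$ between $\hat Q_h$ and $Q_h$. By (1), its square is also a test function. Testing the nonnegative flow against $\Delta_h^2$ gives an approximate law of total variance. It forces $w_h(\mathrm{Var}_h\Delta_{h+1})$ to be of order $\varepsilon$ on average, so the error in Step 2 drops to $\varepsilon$.

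**Step 4: Below $\alpha=d$, rare transitions cannot be located.** An unstable fixed point magnifies hidden microscopic differences into $N$ pairs of sites. The target visits one site of each pair. The other site leaks into an uncovered state with probability $\lambda\asymp N^{-\alpha/d}$. The data carry about $\lambda^3K^2/N$ units of information on the value of that state. When $\alpha<d$, this can be small while $\lambda\gg K^{-1/2}$.

## 5 Conclusion

For smooth dynamics and smooth Q-functions, optimal off-policy evaluation needs neither Bellman completeness nor a model of the density ratio, provided $\alpha\ge d$. Below this threshold, a parametric rate requires a prefactor at least exponential in the horizon. Two questions remain open: the exact exponent for $\alpha<d$, and a polynomial-time method for the flow step.

## Appendix A. Proof of Theorem 1

Write $p=d/\alpha$ and $\bar\varepsilon=C_1\Lambda^3\varepsilon$, where $C_1$ is a large constant. Note that $n^{-1/2}\le\varepsilon_0\le\varepsilon$. The parameters satisfy

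$$J+1\le\Lambda,\qquad m_jt_j\le\Lambda\varepsilon,\qquad b_jm_j=\Lambda/n,\qquad b_jt_j^{-p}\le2\varepsilon.\tag{3}$$

Only the last inequality needs an argument. If $t_j=1$, then $b_j\le2n^{-1/2}\le2\varepsilon$. Otherwise $1\le2^j\le1/\varepsilon$, and

$$b_jt_j^{-p}=2^{j(1-p)}\varepsilon^{-p}/n\le\max\{\varepsilon^{-p},\varepsilon^{-1}\}/n=\varepsilon .$$

By (3), if each $u_j$ has entries in $[0,3b_j]$ and mass at most $m_j$, then $\sum_ju_j$ satisfies (2). In particular, every element of $\mathcal W_h$ satisfies (2).

### A.1 Supporting Lemmas

**Lemma 1 (Entropy).** *Let $t\in(0,1]$. The class $\mathcal F$ has a $t$-net in the uniform norm with log-size at most $Ct^{-p}\log(2/t)$. The same bound holds for any set of sub-probability measures on $\mathcal X$ whose pairwise $\|\cdot\|_{\mathcal F}$-distances exceed $t$.*

*Proof.* Partition $\mathcal X$ into at most $Ar^{-d}$ cells, each inside a ball of radius $r=(t/4)^{1/\alpha}$. By Taylor's theorem, every $f\in\mathcal F$ is uniformly within $t/4$ of a function $\sum_{i\le N}\theta_i\psi_i$. Here the $\psi_i$ are centered monomials times cell indicators, $|\theta_i|\le1$, $|\psi_i|\le1$ and $N\le(D+1)^{\alpha_0}Ar^{-d}$.

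Divide $[-1,1]^N$ into boxes of side $t/(2N)$. Two functions whose coefficient vectors share a box are within $t$ of each other. So are two sub-probability measures whose vectors $(\nu(\psi_i))_i$ share a box. Counting boxes proves both claims. ∎

**Lemma 2 (Weights that do not see the noise).** *Let $(w_k,Z_k)$ be independent pairs. Let $\mathcal G$ be a class bounded by a constant, with $t$-nets in the uniform norm of log-size at most $Ct^{-p}\log(2/t)$. Then*

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_k\big(w_kg(Z_k)-\mathbb E[w_kg(Z_k)]\big)\Big|\lesssim\Lambda^{3/2}\varepsilon_0\ \mathbb E\big[\|w\|_1+\sqrt n\|w\|_2\big].$$

*Proof.* Symmetrize, condition on the pairs, and apply Dudley's chaining down to scale $\varepsilon_0$. This gives a constant times

$$\varepsilon_0\|w\|_1+\|w\|_2\Big(1+\int_{\varepsilon_0}^1\sqrt{t^{-p}\log(2/t)}\,dt\Big).$$

The last bracket is at most $C\Lambda^{3/2}\max\{1,\varepsilon_0^{1-p/2}\}=C\Lambda^{3/2}\sqrt n\,\varepsilon_0$. ∎

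**Lemma 3 (Weights that see the noise).** *For $h<H$, define*

$$Z_h=\sup_{w\in\mathcal W_h,\ f\in\mathcal F}\bigg(\Big|\sum_{k\in I}w_k\big(\bar f(s'_{h,k})-P_hf(x_{h,k})\big)\Big|-\sqrt{\bar\varepsilon\,w(\mathrm{Var}_hf)}\bigg)_+ .$$

*Then $\mathbb EZ_h\lesssim\bar\varepsilon$.*

*Proof.* Condition on $(x_{h,k})_{k\in I}$, which fixes the sets $\mathcal N_{h,j}$. Denote the sum inside the absolute value by $S(w,f)$. Let $\mathcal F_j$ be a $t_j$-net of $\mathcal F$. By Lemma 1, both $\mathcal N_{h,j}$ and $\mathcal F_j$ have log-size at most $C\Lambda t_j^{-p}$.

Take $u\in\mathcal N_{h,j}$ and $f^\circ\in\mathcal F_j$. The terms of $S(u,f^\circ)$ are independent, centered and bounded by $2b_j$. By Jensen's inequality their total variance is at most $b_j\,u(\mathrm{Var}_hf^\circ)$. Bernstein's inequality, a union bound and (3) show that, with probability at least $1-1/n$,

$$|S(u,f^\circ)|\lesssim\sqrt{\Lambda\varepsilon\,u(\mathrm{Var}_hf^\circ)}+\Lambda\varepsilon\qquad\text{for all }j,u,f^\circ.$$

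Now let $w=\sum_ju_j\in\mathcal W_h$ and $f\in\mathcal F$. Choose $f_j\in\mathcal F_j$ within $t_j$ of $f$. Then $|S(u_j,f-f_j)|\le2m_jt_j\le2\Lambda\varepsilon$. Since all weights are nonnegative,

$$u_j(\mathrm{Var}_hf_j)\le2w(\mathrm{Var}_hf)+2\Lambda\varepsilon .$$

Summing over at most $\Lambda$ levels gives

$$|S(w,f)|\lesssim\Lambda^{3/2}\sqrt{\varepsilon\,w(\mathrm{Var}_hf)}+\Lambda^2\varepsilon .$$

So $Z_h\le\bar\varepsilon$ on this event if $C_1$ is large. On its complement, $Z_h\le4\Lambda$. ∎

**Lemma 4 (Existence of a flow).** *The weights in Step 1 satisfy $\mathbb E\sum_h\|w_h-\nu_h\|_{\mathcal F}\lesssim H\bar\varepsilon$.*

*Proof.* It suffices to exhibit one good candidate. Let $\varrho=dq_h/d\mu_h$. For $k\in I$, where $|I|=n\kappa^2$, put

$$u_k=\frac{\varrho(x_{h,k})\,\mathbf 1\{\varrho(x_{h,k})\le\kappa^2\sqrt n\}}{n\kappa^2}.$$

Then $u_k\le n^{-1/2}$, $\mathbb E\|u\|_1\le1$ and $\mathbb E\,n\|u\|_2^2\le1$. The truncation removes $q_h$-mass at most $n^{-1/2}$. Lemma 2 therefore gives

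$$\mathbb E\|u-q_h\|_{\mathcal F}\lesssim\Lambda^{3/2}\varepsilon_0.\tag{4}$$

Both $\|u\|_1$ and $n\|u\|_2^2$ are sums of independent $[0,1]$-valued variables with total mean at most one. By the Chernoff bound, each exceeds $\Lambda/2$ with probability at most $1/n$. If either does, set $w_h^*=0$.

Otherwise split $u$ by the size of its entries. Level $0$ holds the entries at most $b_0$, and level $j\ge1$ holds those in $(b_{j-1},b_j]$. Level $j\ge1$ has mass at most $\|u\|_2^2/b_{j-1}\le m_j$. Thus every level lies in its set $\mathcal U_{h,j}$, and by maximality it is within $m_jt_j$ of $\mathcal N_{h,j}$. Let $w_h^*$ be the sum of these approximations.

By (3) and (4), $\mathbb E\|w_h^*-q_h\|_{\mathcal F}\lesssim\bar\varepsilon$. The vector $w_h^*$ depends only on $(x_{h,k})_{k\in I}$ and satisfies (2). Let $\nu^*_{h+1}$ be the measure it generates. Lemma 2, applied conditionally, gives $\mathbb E\|\nu_{h+1}^*-w_h^*P_h\|_{\mathcal F}\lesssim\bar\varepsilon$. Finally, Assumption 2(i) gives

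$$\|w_h^*P_h-q_{h+1}\|_{\mathcal F}\le L\|w_h^*-q_h\|_{\mathcal F}.$$

The triangle inequality completes the proof. ∎

**Lemma 5 (Transfer).** *The weights in Step 2 satisfy $\mathbb E\|w'_h-w_h\|_{\mathcal F}\lesssim\bar\varepsilon$.*

*Proof.* We omit the index $h$. Fix $j$ and $u\in\mathcal U_j$. Let $\mathcal U'_j$ be the set of weights on the second half with entries in $[0,3b_j]$ and mass at most $m_j$. The minimax theorem and linear programming duality give

$$\min_{u'\in\mathcal U'_j}\|u-u'\|_{\mathcal F}=\sup_{f\in\mathcal F,\ \tau\in[0,1]}\Big\{u(f)-m_j\tau-3b_j\sum_{k\in I'}(f(x_k)-\tau)_+\Big\}.$$

Given $f$ and $\tau$, choose $f^\circ\in\mathcal F_j$ within $t_j$ of $f$. Choose a multiple $\tau^\circ$ of $t_j$ in $[\tau+t_j,\tau+2t_j]$, and put $g=(f^\circ-\tau^\circ)_+$. Then

$$0\le g\le(f-\tau)_+\le1,\qquad f\le\tau+3t_j+g .$$

Hence the supremum is at most

$$3m_jt_j+b_j\max_gT(g),\qquad T(g):=\sum_{k\in I}g(x_k)-3\sum_{k\in I'}g(x_k).$$

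This bound does not depend on $u$, and $g$ ranges over a fixed set of log-size at most $C\Lambda t_j^{-p}$.

Since $e^{1/2}-1\le1-e^{-3/2}$ and $|I|=|I'|$, convexity gives $\mathbb Ee^{T(g)/2}\le1$. Thus $\mathbb E\max_gT(g)\lesssim\Lambda t_j^{-p}$. By (3), each level can be matched with expected error $O(\Lambda\varepsilon)$, uniformly in $u$. The sum of the matching vectors satisfies (2), so it lies in $\mathcal W'_h$. ∎

### A.2 Completing the Proof

Put $B=2c_0H$ and define

$$\Delta_h=\frac{\hat Q_h-Q_h}B,\qquad g_h=\Delta_h-P_h\Delta_{h+1},\qquad e_{h,k}=\frac{\hat Q_h(x_{h,k})-y_{h,k}}B .$$

By Assumption 2 and (1), we have $\Delta_h\in\mathcal F$, and $g_h$, $g_h\Delta_h$ and $\Delta_h^2$ lie in $C\mathcal F$.

**The regression step.** Let $Y_h$ be the supremum, over $\phi\in\mathcal F$ and $f\in c_0H\mathcal F$, of

$$\frac1B\Big|\sum_{k\in I'}w'_{h,k}\,\phi(x_{h,k})\big(r_{h,k}+\bar f(s'_{h,k})-(r_h+P_hf)(x_{h,k})\big)\Big|,$$

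with $f=0$ when $h=H$. The vector $w'_h$ is determined by the first half of the data and the points $(x_{h,k})_{k\in I'}$. Conditionally on these, Lemma 2 and (2) give $\mathbb EY_h\lesssim\bar\varepsilon$. This is valid in both data models.

Collect the error terms in

$$E_h=\bar\varepsilon+Y_h+Z_h+\|w'_h-w_h\|_{\mathcal F}+\|w_h-\nu_h\|_{\mathcal F}+\|w_{h+1}-\nu_{h+1}\|_{\mathcal F},$$

where $Z_H$ and all terms with index $H+1$ are zero. By Lemmas 3–5,

$$\mathbb E\sum_hE_h\lesssim H\bar\varepsilon.\tag{5}$$

The Bellman equation gives $g_h=(\hat Q_h-r_h-P_h\hat Q_{h+1})/B$. Take $f=\hat Q_{h+1}$ in the definition of $Y_h$, and then pass from $w'_h$ to $w_h$. For $\phi=1$ and for $\phi=\Delta_h$, this yields

$$\Big|\sum_{k\in I'}w'_{h,k}\,e_{h,k}\,\phi(x_{h,k})-w_h(g_h\phi)\Big|\lesssim E_h.\tag{6}$$

The function $\hat Q_h$ minimizes a convex quadratic over a convex set containing $Q_h$. Its first-order condition is $\sum_kw'_{h,k}e_{h,k}\Delta_h(x_{h,k})\le0$. Therefore

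$$w_h(g_h\Delta_h)\le CE_h.\tag{7}$$

**The variance bound.** Let $V_h=w_h(\mathrm{Var}_h\Delta_{h+1})\ge0$. Pointwise,

$$\Delta_h^2\le(P_h\Delta_{h+1})^2+2g_h\Delta_h .$$

Integrate against $w_h\ge0$ and use (7):

$$w_h(\Delta_h^2)\le w_h\big(P_h(\Delta_{h+1}^2)\big)-V_h+CE_h.\tag{8}$$

Squaring is $2$-Lipschitz on $[-1,1]$, so $\mathrm{Var}_h(\Delta_{h+1}^2)\le4\,\mathrm{Var}_h\Delta_{h+1}$. Apply the definition of $Z_h$ to $\Delta_{h+1}^2/C\in\mathcal F$. This gives

$$
\begin{aligned}
w_h\big(P_h(\Delta_{h+1}^2)\big)&\le\nu_{h+1}(\Delta_{h+1}^2)+2\sqrt{\bar\varepsilon V_h}+CZ_h\\
&\le w_{h+1}(\Delta_{h+1}^2)+\tfrac12V_h+CE_h .
\end{aligned}\tag{9}
$$

Together, (8) and (9) give

$$\tfrac12V_h\le w_{h+1}(\Delta_{h+1}^2)-w_h(\Delta_h^2)+CE_h .$$

Sum over $h$, using $\Delta_{H+1}=0$ and $w_1(\Delta_1^2)\ge0$. We obtain

$$\sum_hV_h\lesssim\sum_hE_h.\tag{10}$$

**The value error.** By (6) with $\phi=1$, the following identities hold up to an error $O(\sum_hE_h)$:

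$$\frac{\hat v-v^\pi}B=q_1(\Delta_1)-\sum_hw_h(g_h)=\sum_h(\nu_h-w_h)(\Delta_h)+\sum_{h<H}(w_hP_h-\nu_{h+1})(\Delta_{h+1}).$$

The $h$-th term of the first sum on the right is at most $E_h$ in absolute value. The $h$-th term of the second is at most $\sqrt{\bar\varepsilon V_h}+Z_h\le V_h+E_h$. By (10) and (5),

$$\mathbb E|\hat v-v^\pi|\lesssim BH\bar\varepsilon\lesssim H^2\Lambda^3\varepsilon .\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 Construction

Let $\mathcal S$ be the unit ball of $\mathbb R^d$ and $\mathcal A=\{0,a_1\}$, where $a_1\ge1$ is a large constant. The initial state is $0$, and the target always plays $0$. Fix a unit vector $s^\star$ and small constants $\eta,c_1>0$. Set

$$N=\lceil K^{\zeta d/\alpha}\rceil,\qquad\lambda=c_1N^{-\alpha/d},\qquad R=\lceil\log_2(100K^2)\rceil,$$

$$M=200NK^4(R+1)^2,\qquad T=\lceil C\eta^{-1}\log M\rceil .$$

**Sites.** Place $2N$ sites $y_{i,\sigma}$, with $i\le N$ and $\sigma=\pm1$, in the ball of radius $1/2$, at mutual distance at least $cN^{-1/d}$. Draw $\theta$ uniformly from $\{\pm1\}^N$. Call $y_{i,\theta_i}$ *true* and $y_{i,-\theta_i}$ *false*. A sum of disjoint smooth bumps gives $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ at false sites and $0$ at true sites, with $\|\varphi\|_{C^\alpha}\lesssim N^{\alpha/d}$.

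**Labels.** Place $M$ points $z_1,\dots,z_M$ in $\mathcal S$ at mutual distance at least $1/M$. Label them by sites uniformly at random, using each site exactly $M/(2N)$ times.

**Dynamics.** For a bit $\iota\in\{0,1\}$, define the following process. Unspecified rewards are zero.

1. At step $1$, move to a uniformly random point $z_l$ whose label is true.
2. For the next $R$ steps, action $0$ keeps the state. Action $a_1$ resets it to a uniformly random point among all the $z_l$.
3. At the next step, apply a smooth map $\Psi$ that sends each $z_l$ to $(1+\eta)^{-T}$ times its label. We take $\Psi$ to be a sum of disjoint bumps of width $c/M$.
4. For the next $T$ steps, apply $\Phi(s)=(1+\eta\chi(s))s$. The fixed smooth cutoff $\chi$ takes values in $[0,1]$, equals $1$ for $\|s\|\le1/2$, and vanishes for $\|s\|\ge3/4$. The process is now at a site.
5. At the *leak step*, move to $s^\star$ with probability $\lambda\varphi(s)$, and to $0$ otherwise. Independently, receive a Bernoulli reward with mean $\frac12+\iota\lambda\big(\frac12-\varphi(s)\big)$.
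6. At the next step, receive the reward $\iota\,b(s,a)$. Here $b$ is a fixed smooth $[0,1]$-valued bump with $b(s^\star,0)=1$ and $b(s^\star,a_1)=b(0,0)=0$. Then move to $0$ and stay there.

The construction uses $H_0=R+T+4\lesssim\log K$ steps. The behavior policy picks a uniformly random action in stage 2 and plays $a_1$ at $s^\star$ in stage 6. Otherwise it plays $0$.

### B.2 Verifying the Assumptions

**Dynamics.** Let $f\in\mathcal F$.

- In stages 1 and 6, and at all later steps, $P_hf$ is constant.
- In stage 2, $P_hf$ extends to $\chi_1(a/a_1)f(s,0)+(1-\chi_1(a/a_1))\,c_f$. Here $|c_f|\le1$, and $\chi_1$ is a smooth $[0,1]$-valued cutoff with $\chi_1(0)=1$ and $\chi_1(1)=0$. The norm is at most $1+o(1)$ as $a_1\to\infty$.
- In stage 3, the derivatives of $\Psi$ up to order $\lceil\alpha\rceil$ are $O((1+\eta)^{-T}M^{\lceil\alpha\rceil})$. Our choice of $T$ makes them small enough that $P_hf\in\mathcal F$.
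- In stage 4, the chain rule gives $\|f(\Phi(\cdot),0)\|_{C^\alpha}\le1+O(\eta)$.
- In stage 5, $P_hf=f(0,0)+\lambda\varphi\,\big(f(s^\star,0)-f(0,0)\big)$. This lies in $\mathcal F$ when $c_1$ is small.

So Assumption 2(i) holds with the prescribed $L>1$.

**Values.** At the leak step the Q-function equals

$$\tfrac12+\iota\lambda\big(\tfrac12-\varphi\big)+\iota\lambda\varphi=\tfrac12+\tfrac{\iota\lambda}2$$

on all of $\mathcal X$. All earlier Q-functions equal the same constant, and the later ones are $\iota b$ or $0$. Hence Assumption 2(ii) holds with $c_0=1$ for large $K$, and

$$v^\pi=\tfrac12+\tfrac{\iota\lambda}2 .$$

**Coverage.** In stages 2–5, the state distribution under the behavior policy dominates half of the target's. The behavior policy plays $0$ there with probability at least $1/2$. The target visits only true sites, so it never leaks. Thus $dq_h/d\mu_h\le4$ at every step.

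### B.3 Indistinguishability

We compare the laws of the data under $\iota=0$ and $\iota=1$, averaged over $\theta$ and the labels. In either data model, the first $H_0$ datasets can be generated from at most $KH_0\le K^2$ independent episodes. Later datasets are deterministic.

**The early stages reveal nothing.** Represent the labeling by a uniformly random bijection from the set $\{\text{sites}\}\times\{1,\dots,M/(2N)\}$ onto the points $z_l$. Each random draw in stages 1 and 2 picks an element of this set and displays its image.

With probability at least $0.98$, all the elements picked are distinct and every episode has at least one reset. The images of distinct elements are uniformly random distinct points, independent of the elements. The last reset of an episode picks a uniformly random site, independent of $\theta$.

So, up to an error $0.02$ in total variation, we may pass to an ideal experiment with two properties. The displayed points $z_l$ are independent of the sites and of $\theta$, and the sites reached are i.i.d. uniform. In this experiment, only the $K$ tuples at the leak step carry information on $(\theta,\iota)$. In particular, an independent sample from stage 6 is at $s^\star$ with probability $\lambda/2$ for every $\theta$, and its reward is zero.

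**The leak step.** Let $n_i$ be the number of these $K$ tuples at the pair $y_{i,\pm1}$. Condition on their sites and next states, whose joint law does not depend on $\iota$. The $\theta_i$ are then independent, with conditional means $\tau_i$.

Given the sites, $\mathbb E|\tau_i|$ is the total variation distance between the laws of the next states in pair $i$ under $\theta_i=1$ and $\theta_i=-1$. Under either law, no leak occurs with probability at least $1-\lambda n_i$. Therefore

$$\mathbb E[\tau_i^2\mid\text{sites}]\le\lambda n_i.\tag{11}$$

Under $\iota=0$ the rewards are fair coins. Under $\iota=1$ a reward at $y_{i,\sigma}$ has mean $(1+\lambda\sigma\theta_i)/2$. Let $\theta'$ be a conditionally independent copy of $\theta$. The two conditional laws of the rewards satisfy

$$1+\chi^2=\mathbb E_{\theta,\theta'}\prod_i(1+\lambda^2\theta_i\theta'_i)^{n_i}\le\exp\Big(\sum_i\big(\lambda^2n_i\tau_i^2+\tfrac12\lambda^4n_i^2\big)\Big).$$

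The inequality uses $1+x\le e^x$ and Hoeffding's lemma for $\theta_i\theta'_i$, whose mean is $\tau_i^2$.

Now apply $\mathrm{KL}\le\log(1+\chi^2)$, the chain rule and (11). The two ideal experiments satisfy

$$\mathrm{KL}\le\tfrac32\lambda^3\sum_i\mathbb En_i^2\le\tfrac32\lambda^3\Big(K+\frac{K^2}N\Big)\le3c_1^3 .$$

The last step uses $\lambda\le c_1K^{-\zeta}$, $3\zeta\ge1$ and $\zeta(3+d/\alpha)\ge2$.

For small $c_1$, Pinsker's inequality puts the original data laws within $1/2$ in total variation. The values differ by $\lambda/2\gtrsim K^{-\zeta}$. Le Cam's two-point bound completes the proof. ∎

**Remark 1.** Take $N=1$, and replace stages 5 and 6 by a smooth reward equal to $\iota$ at the true site and $1-\iota$ at the false site. The two ideal data laws coincide, while the values differ by $1$. So without Assumption 2(ii), the error can be constant when $H\gtrsim\log K$.

## Appendix C. Proof of Theorem 3

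Let $m=\lceil\log_2(8HK)\rceil$. The Lagrange weights for evaluation at $0$ from the nodes $j^2/m^2$, $1\le j\le m$, are

$$\ell_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j-1}(m!)^2}{(m-j)!\,(m+j)!}.$$

Thus $Z:=\sum_j|\ell_j|\le2m$. Define two priors $\Pi_\pm$ on pairs $(\lambda,\theta)$: draw $j$ with probability $|\ell_j|/Z$, and set $\lambda=j^2/m^2$ and $\theta=\pm\,\mathrm{sign}(\ell_j)$. For every polynomial $G$ of degree less than $m$,

$$\mathbb E_\pm[\theta\,G(\lambda)]=\pm G(0)/Z.\tag{12}$$

**The instance.** Let $N=1$ if $\alpha\ge d/2$, and $N=\lfloor n\rfloor$ otherwise. For a small constant $c$, put

$$\beta=\frac{\sqrt{N/n}}{4m},\qquad\eta=\min\Big\{cN^{-\alpha/d},\ \frac{\sqrt{n/N}}H\Big\}.$$

The states are $0$ and $1$, and the initial state is uniform. The reward equals the state, and state $1$ is absorbing.

The action space is the unit ball of $\mathbb R^d$. Choose a unit vector $a_0$. Choose $2N$ actions $a_i,a'_i$ in the ball of radius $1/2$, at mutual distance at least $cN^{-1/d}$. Draw the pairs $(\lambda_{h,i},\theta_{h,i})$ independently from $\Pi_\pm$.

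From state $0$, action $a$ leads to state $1$ with probability

$$\eta\Big(b(a)+\sum_i\theta_{h,i}\varphi_i(a)\Big).$$

Here the $\varphi_i$ are disjoint smooth $[0,1]$-valued bumps, with $\varphi_i(a_i)=1$ and vanishing at the other chosen actions. The cutoff $b$ equals $1$ on their supports and at each $a'_i$, and $b(a_0)=0$. This probability has bounded $C^\alpha$ norm, so Assumption 2 holds for large constants $L$ and $c_0$.

The policies at state $0$ are as follows.

- The target plays each $a_i$ with probability $\beta/N$.
- The behavior policy selects each pair $i$ with probability $1/(4K)$. It then plays $a_i$ with probability $\lambda_{h,i}$, and $a'_i$ otherwise.

In all remaining cases both policies play $a_0$. With independent datasets, the state is sampled uniformly.

**Coverage.** In both data models, state $1$ has data probability at least $1/2$. State $0$ has data probability at least $1/4$, because $H\eta N/K\le1$. Its target probability is at most $1/2$. Since $\lambda_{h,i}\ge m^{-2}$,

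$$1+\chi^2(q_h,\mu_h)\le4+4Km^2\beta^2/N=4+\kappa^2/2\le\kappa^2 .$$

**Indistinguishability.** In either model the data can be simulated from $K$ independent behavior transitions out of state $0$ at each step. Condition on the pairs that these transitions select, whose law is fixed.

Suppose a pair $(h,i)$ is selected $t<m$ times, and $a_i$ is played in $t_1$ of them. Its likelihood has the form

$$\lambda^{t_1}(1-\lambda)^{t-t_1}(G_0+\theta G_1),$$

where $G_0,G_1$ do not depend on $(\lambda,\theta)$, and $G_1=0$ if $t_1=0$. By (12), its average is the same under both priors.

The probability that some pair is selected at least $m$ times is at most $HN4^{-m}\le1/(4Z)$. This bounds the total variation distance between the two data laws.

**Separation.** Put $W=\eta\beta H(H-1)/2$. The value always lies in $[H/2,H/2+W]$. By independence across steps and (12),

$$\mathbb E_\pm v^\pi=\frac H2+\frac12\sum_{h=1}^H\Big[1-\big(1-\eta\beta(1\pm1/Z)\big)^{h-1}\Big].$$

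Since $\eta\beta H\le1/4$, these two means differ by at least $W/(2Z)$.

We may clip any estimator to $[H/2,H/2+W]$. Its two means then differ by at most $W/(4Z)$. Hence one of its two Bayes risks is at least

$$\frac W{8Z}\gtrsim\frac{\min\{H,H^2\varepsilon_0\}}{m^2}.\qquad∎$$

## Appendix D. Proofs of Proposition 4 and Theorem 6

**Proof of Proposition 4(a).** We use a norm-constrained version of the recursion of Li and Jiang (2026), on the second half of the data. Going forward in $h$, let $w_h\in\mathcal W'_h$ minimize $\|w_h-\nu_h\|_{\mathcal F}$, and let it generate $\nu_{h+1}$. Output $\sum_{h,k}w_{h,k}r_{h,k}$.

Let $e_h=\mathbb E\|\nu_h-q_h\|_{\mathcal F}$ and $\delta=C\Lambda^3\varepsilon_0$. By the proof of Lemma 4, $\mathcal W'_h$ contains a vector at expected distance at most $\delta$ from $q_h$. Hence

$$\mathbb E\|w_h-q_h\|_{\mathcal F}\le2e_h+\delta .$$

The weights are chosen before the outcomes at step $h$ are seen. Lemma 2 therefore gives $e_{h+1}\le L(2e_h+\delta)+\delta$, so $\sum_he_h\lesssim(2L)^H\delta$. Finally, $r_h=Q_h-P_hQ_{h+1}\in CH\mathcal F$, and the reward noise at each step has expected size at most $\|w_h\|_2\le\delta$. ∎

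**Proof of Proposition 4(b).** Run Step 1 of Algorithm 1 with $\varepsilon_0$ in place of $\varepsilon$, and output $\sum_{h,k}w_{h,k}r_{h,k}$. Lemma 4 remains valid, since it does not use the last inequality in (3). Now $\nu_{h+1}=w_hP_h$ exactly, so

$$\sum_hw_h(r_h)-v^\pi=\sum_h(w_h-\nu_h)(Q_h).$$

This has expected size $O(H^2\Lambda^3\varepsilon_0)$. The weights do not use the rewards, so the reward noise contributes $O(H\Lambda^{3/2}/\sqrt n)$. ∎

**Proof of Theorem 6.** Use a single vector $w\in\mathcal W$ that minimizes $\|w-\nu\|_{\mathcal F}$, where

$$\nu(f)=(1-\gamma)q_1(f)+\gamma\sum_{k\in I}w_k\bar f(s'_k).$$

Transfer it to $w'$ as before. Choose $\hat Q\in c_0H\mathcal F$ such that, with $y_k=r_k+\gamma\bar{\hat Q}(s'_k)$,

$$\sum_{k\in I'}w'_k\big(\hat Q(x_k)-y_k\big)\big(\hat Q(x_k)-f(x_k)\big)\le0\qquad\text{for all }f\in c_0H\mathcal F .$$

Such a function exists by the theorem of Hartman and Stampacchia (1966): a continuous vector field $G$ on a compact convex set in finite dimension has a point $z$ with $\langle G(z),z-z'\rangle\le0$ for all $z'$ in the set. We apply it to the set of vectors $(f(x_k),\bar f(s'_k))_k$. Output

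$$\hat v=q_1(\hat Q)+H\sum_{k\in I'}w'_k\big(y_k-\hat Q(x_k)\big).$$

Since $q=(1-\gamma)q_1+\gamma qP$, the proof of Lemma 4 gives $\mathbb E\|w-\nu\|_{\mathcal F}\lesssim\bar\varepsilon$. Lemmas 3 and 5 are unchanged. Define $B$, $\Delta$, $V$ and $E$ as in Section A.2, and put $g=\Delta-\gamma P\Delta$. Then $\mathbb EE\lesssim\bar\varepsilon$, and (6) and (7) hold.

Using $\gamma^2\le\gamma$, inequalities (8) and (9) become

$$w(\Delta^2)\le\gamma\,w\big(P(\Delta^2)\big)-\gamma V+CE,\qquad\gamma\,w\big(P(\Delta^2)\big)\le w(\Delta^2)+\tfrac12\gamma V+CE .$$

Hence $\gamma V\lesssim E$. It follows that

$$\frac{|\hat v-v^\pi|}{BH}\le\big|(1-\gamma)q_1(\Delta)-w(g)\big|+CE\le\gamma\sqrt{\bar\varepsilon V}+CE\lesssim E .$$

Taking expectations gives the bound $O(H^2\bar\varepsilon)$. ∎
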